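\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\intr}{int}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{An Unbounded Gain from Randomization for Variational Inequalities and Convex Problems with Relatively Bounded Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Randomization for Problems with Relatively Bounded Operators}
\institute{}
\maketitle

\begin{abstract}
Mirror Descent solves a monotone variational inequality with a relatively bounded operator in $\mathcal{O}(M^2R^2/\varepsilon^2)$ oracle calls, whatever the prox structure. We construct a convex body of dimension $n=\Theta(M^2R^2/\varepsilon^2)$ and a smooth strongly convex prox-function for which every deterministic method needs $\Omega(n)$ calls, even for convex minimization. Thus Mirror Descent is optimal there among deterministic methods. Nevertheless, a randomized method solves every problem of the same class in a number of calls bounded by an absolute constant. Up to a logarithmic factor, no larger gap is possible in dimension $n$. The proof uses a second result: up to a constant factor and a thin boundary layer, boundedness of monotone operators in any continuous family of local norms is relative boundedness for a suitable prox-function.
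\end{abstract}

\section*{Introduction}

Monotone variational inequalities cover convex minimization, zero-sum games and many equilibrium models. When the operator is not smooth, the standard method is Mirror Descent. This paper asks whether random queries can do much better than Mirror Descent in a geometry where no deterministic method can.

Let $X\subset\R^n$ be a convex body, that is, a compact convex set with nonempty interior. An operator $g:X\to\R^n$ is \emph{$\sigma$-monotone}, $\sigma\ge0$, if $\ip{g(z)-g(w)}{z-w}\ge-\sigma$ for all $z,w\in X$. A point $\hat z\in X$ is an \emph{$\varepsilon$-solution} of the Minty variational inequality if
$$
\Gap(\hat z):=\sup_{w\in X}\ip{g(w)}{\hat z-w}\le\varepsilon .
$$
Fix a convex differentiable prox-function $d$ whose Bregman divergence $V(w,z)=d(w)-d(z)-\ip{\nabla d(z)}{w-z}$ is at most $R^2$ on $X\times X$. The operator is \emph{relatively bounded} with constant $M$ if
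\begin{equation}\label{rel}
\ip{g(z)}{z-w}\le M\sqrt{2V(w,z)}\qquad\forall z,w\in X .
\end{equation}
For subgradients this is relative Lipschitz continuity \cite{Lu,Teb}. Titov, Stonyakin, Alkousa and Gasnikov \cite{TSAG} carried the notion over to $\sigma$-monotone operators. Their argument shows that Mirror Descent finds an $(\varepsilon+\sigma)$-solution in
\begin{equation}\label{md}
\left\lceil 2M^2R^2/\varepsilon^2\right\rceil
\end{equation}
iterations, and they describe the method as optimal. Their definition is printed with $w-z$ in place of $z-w$, while their proof uses \eqref{rel}. Our theorems hold for either sign.

If one takes the worst prox structure, optimality follows from the case of the Euclidean ball \cite{NY}. We study the question for a \emph{given} prox structure. A method knows $X$, $d$ and $M$, and only oracle calls are counted. A call at $z\in X$ returns $g(z)$ exactly. If $g$ is a subgradient field of a convex function $f$, the call also returns $f(z)$. Our main result, Theorem~\ref{main}, gives a prox structure in which the numbers of calls needed are
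$$
\Theta\!\left(\frac{M^2R^2}{\varepsilon^2}\right)=\Theta(n)\quad\text{(deterministic)},
\qquad
\mathcal{O}(1)\quad\text{(randomized)}.
$$

The classical geometries behave differently. For the standard classes of Lipschitz convex functions, Nemirovsky and Yudin \cite{NY} showed that randomization saves at most a logarithmic factor. Braun, Guzm\'an and Pokutta \cite{BGP} removed this factor for $\ell_p$-balls. When the feasible set and the norm do not match, the usual Mirror Descent rate can be improved \cite{BGMM,Log,MG}. But these improvements are achieved by deterministic methods, and the nearly matching lower bounds for minimization extend to randomized ones \cite{MG}. In online learning, Mirror Descent with a suitable prox-function is nearly optimal in general \cite{SST}.

Randomization is known to help in other models, such as finite sums with component oracles \cite{WS} and nonsmooth nonconvex problems \cite{JKLSZ}; see also \cite{Krieg} for convex symmetric input classes. We know of no earlier class of convex problems, defined by a Lipschitz-type condition and given by an exact first-order oracle, whose randomized complexity stays bounded while its deterministic complexity does not.

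Several ingredients are borrowed. Boundedness in Riemannian and Finsler local norms was studied in \cite{ABM20,ABM21}. That Riemannian boundedness implies relative boundedness when a compatible prox-function is given was noted in \cite{ZPSH}. Maxima of coordinates are the usual hard functions \cite{NY}. Storing an answer in most of many cells, so that only a random probe is likely to find it, is a familiar device for promise problems in query complexity. Here, however, the class consists of \emph{all} operators satisfying \eqref{rel}. The main task is to make that inequality and monotonicity force every operator to store its answer in this way.

Section~\ref{s1} builds prox-functions from local norms. Section~\ref{s2} defines the geometry and proves the lower bound. Section~\ref{s3} gives the randomized method and the main theorem. Our contributions are the following.
\begin{itemize}
\item Every continuous family of local norms is captured by the relative boundedness condition of a smooth prox-function (Theorem~\ref{real}).
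\item In one such prox structure, the estimate \eqref{md} is sharp for deterministic methods and is proportional to the dimension (Theorem~\ref{lower}).
\item In the same structure, a randomized method solves all relatively bounded $\sigma$-monotone problems, for small $\sigma$, with a number of calls independent of $n$ and $R$ (Theorems~\ref{upper} and~\ref{main}).
\end{itemize}

\section{Relative Boundedness and Boundedness in Local Norms}\label{s1}

Until Theorem~\ref{main} we take $M=1$. Let $d$ be twice continuously differentiable. Substituting $w=z\pm\lambda h$ in \eqref{rel} and letting $\lambda\to0$, we get
\begin{equation}\label{loc}
\ip{g(z)}{h}^2\le\ip{\nabla^2d(z)h}{h}\qquad\forall z\in\intr X,\ h\in\R^n .
\end{equation}
The same conclusion follows from \eqref{rel} with the opposite sign. The randomized method will need only \eqref{loc}. The hard operators will satisfy \eqref{rel} with both signs.

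\begin{definition}
A \emph{local norm} on $X$ is a family of norms $\|\cdot\|_z$, $z\in X$, such that $(z,h)\mapsto\|h\|_z$ is continuous. An operator $g$ is \emph{bounded in this local norm} if $|\ip{g(z)}{h}|\le\|h\|_z$ for all $z\in X$ and $h\in\R^n$.
\end{definition}

At a single point, \eqref{loc} only confines $g(z)$ to an ellipsoid. Monotonicity, however, transfers constraints from one point to another. We therefore impose different ellipsoids at many nearby points.

\begin{theorem}\label{real}
Let $\|\cdot\|_z$ be a local norm on a convex body $X$ with $\|h\|_z\le\|h\|_2$, and let $\eta>0$. There is a strongly convex $d\in C^\infty(\R^n)$ with $\nabla^2d\preceq5I$ and the following properties.
\begin{itemize}
\item[(a)] $\|w-z\|_z^2\le2V(w,z)$ for all $z,w\in X$. Hence every operator bounded in the local norm satisfies \eqref{rel} with $M=1$, for both signs.
\item[(b)] For any $\sigma\ge0$, every $\sigma$-monotone operator satisfying \eqref{loc} also satisfies
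\begin{equation}\label{macro}
\ip{g(z)}{w-z}\le2\|w-z\|_w+\sigma+\eta\qquad\forall z\in\intr X,\ w\in X .
\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
By compactness, there are $\nu\in(0,1]$ and $r>0$ such that $\|h\|_z\ge\nu\|h\|_2$ on $X$ and
\begin{equation}\label{cont}
\|h\|_z^2\le\tfrac32\|h\|_{z'}^2\quad\text{whenever } z,z'\in X,\ \|z-z'\|_2\le2r .
\end{equation}
Let $D$ be the Euclidean diameter of $X$ and put $\beta=\eta/(5D+6)$. Choose distinct points $z_1,\dots,z_J\in\intr X$ and Euclidean unit vectors $h_1,\dots,h_J$, and write $\alpha_j=\|h_j\|_{z_j}\le1$. By compactness and continuity, we can do this so that for every $w\in X$ and every unit vector $h$ some $j$ satisfies
\begin{equation}\label{net}
\|z_j-w\|_2\le\beta,\qquad\|h_j-h\|_2\le\beta,\qquad\alpha_j\le\|h\|_w+\beta .
\end{equation}
Put $G_j=4(1-\alpha_j^2)h_jh_j^{\top}$ and $H_j=4I-G_j$. If $v=\lambda h_j+v'$ with $v'\perp h_j$, then
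\begin{equation}\label{ell}
\ip{H_jv}{v}=4\alpha_j^2\lambda^2+4\|v'\|_2^2\ge2\big(\alpha_j|\lambda|+\|v'\|_2\big)^2\ge2\|v\|_{z_j}^2 .
\end{equation}

Take $0<\rho\le r/(8J)$ so small that the closed Euclidean balls $O_j$ with centers $z_j$ and radius $\rho$ are disjoint. Fix a smooth $\zeta:\R\to[0,1]$ equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. For $L\ge1$ let $\kappa(v)=\zeta\big(L^{-1}\ln(\|v\|_2/\rho)\big)$, with $\kappa(0)=1$, and define
$$
d(z)=2\|z\|_2^2-\frac12\sum_{j=1}^J\kappa(z-z_j)\,\ip{G_j(z-z_j)}{z-z_j} .
$$
The function $\kappa$ is smooth and equals $1$ near the origin. Both $\|v\|_2\|\nabla\kappa(v)\|_2$ and $\|v\|_2^2\|\nabla^2\kappa(v)\|_{\rm op}$ are $\mathcal{O}(1/L)$, uniformly in $v$. By the product rule, on $O_j$ the Hessian of $d$ differs from $4I-\kappa(z-z_j)G_j$ by $\mathcal{O}(1/L)$ in operator norm. Choose $L$ so that this difference is at most $\nu^2/2$. Then $\nabla^2d\preceq5I$, and \eqref{ell} gives
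\begin{equation}\label{dent}
\ip{\nabla^2d(z)v}{v}\ge\tfrac32\|v\|_{z_j}^2\qquad\forall z\in O_j .
\end{equation}
Outside the balls $\nabla^2d=4I$, so $d$ is strongly convex. Moreover, $\nabla^2d(z_j)=H_j$.

(a) With $v=w-z$ we have
$$
2V(w,z)=\int_0^12(1-\lambda)\ip{\nabla^2d(z+\lambda v)v}{v}\,d\lambda .
$$
If $\|v\|_2\le r$, every ball met by the segment has its center within $2r$ of $z$. By \eqref{cont} and \eqref{dent}, the quadratic form is at least $\|v\|_z^2$ along the whole segment. If $\|v\|_2>r$, the set of $\lambda$ for which $z+\lambda v$ lies in some ball has measure at most $2J\rho/r\le1/4$. Its complement has weight at least $1/2$ under the density $2(1-\lambda)$. Hence $2V(w,z)\ge2\|v\|_2^2\ge\|v\|_z^2$.

(b) Condition \eqref{loc} gives $\|g\|_2\le3$ on $\intr X$ and $\ip{g(z_j)}{h_j}\le2\alpha_j$. Write $w-z=\lambda h$ with $\|h\|_2=1$ and $0\le\lambda\le D$, and take $j$ from \eqref{net}. Then
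\begin{align*}
\ip{g(z)}{w-z}&\le\ip{g(z)}{z_j-z}+3\beta\le\ip{g(z_j)}{z_j-z}+\sigma+3\beta\\
&\le\lambda\ip{g(z_j)}{h_j}+\sigma+(3D+6)\beta\\
&\le2\|w-z\|_w+\sigma+(5D+6)\beta ,
\end{align*}
which is \eqref{macro}. \qed
\end{proof}

\begin{remark}
Part (b) is a converse to (a). Let $r$ be any number satisfying \eqref{cont}, and take $\eta=r\nu/2$. For monotone $g$, put $w=z+rh$ with $\|h\|_2=1$ in \eqref{macro}. This gives $|\ip{g(z)}{h}|\le3\|h\|_z$ at every $z$ whose distance from the boundary is at least $r$. So the two classes of monotone operators agree up to a factor of $3$, outside an arbitrarily thin boundary layer.
\end{remark}

\section{The Prox Structure and a Lower Bound for Deterministic Methods}\label{s2}

Fix an integer $N\ge1$ and a number $0<\delta\le10^{-3}$ such that $1/\delta$ is an integer. Put
$$
\tau=\delta^3,\qquad m=2N/\tau,\qquad U=\{u\subset\{1,\dots,m\}:|u|=2N\}.
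$$
Let $\ell=\lceil4\tau^{-2}\ln|U|\rceil$. There are unit vectors $a_u\in\R^\ell$, $u\in U$, with $|\ip{a_u}{a_{u'}}|\le\tau$ for $u\ne u'$. Indeed, for independent normalized sign vectors each pair fails with probability at most $2e^{-\ell\tau^2/2}\le2|U|^{-2}$, by Hoeffding's inequality.

A point $z=(y,x,t,s)$ has four blocks, $y,t\in\R^m$ and $x,s\in\R^\ell$. Blocks of directions and of operators are marked by superscripts. Let $\mathbf 1_u$ be the indicator vector of $u$, let $e_\omega$ be the coordinate vectors of $\R^m$, and define
\begin{gather*}
P=\conv\{(\mathbf 1_u,a_u):u\in U\},\qquad T=32\delta\conv\{e_1,\dots,e_m\},\\
X_0=P\times T\times\{s:\|s\|_2\le3\delta\}.
\end{gather*}
The block $x$ will carry the solution, and $y$ will hide it. The block $t$ selects one of $m$ cells, and $s$ is used to read that cell.

Let $\mathcal B$ be the unit ball of the norm
$$
\|h\|=\max\{\|h^y\|_\infty,\|h^x\|_2,\|h^t\|_\infty,\|h^s\|_2\}.
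$$
The feasible set is the convex body $X=X_0+\tau\mathcal B$. Since $\ln|U|\le2N\ln(e/\tau)$, its dimension $n=2m+2\ell$ satisfies
\begin{equation}\label{dim}
N\le n=\mathcal{O}(N\delta^{-7}).
\end{equation}
The diameter of $X$ in $\|\cdot\|$ is at most $5/2$. Its Euclidean diameter is at most $\sqrt{4N+5}+2\tau\sqrt{2m+2}\le4\sqrt N$.

Let $(y,x)=\sum_u\lambda_u(\mathbf 1_u,a_u)$ be a point of $P$. Then $|\ip{a_u}{x}-\lambda_u|\le\tau$, and $\lambda_u\le y_i$ for $i\in u$. Consequently, on $P$,
\begin{equation}\label{onP}
y\ge0,\qquad\frac1m\sum_{i=1}^my_i=\tau,\qquad-\tau\le\ip{a_u}{x}\le y_i+\tau\quad(i\in u).
\end{equation}
On the larger set $X$ we therefore have
\begin{equation}\label{onX}
\min_iy_i\le2\tau,\qquad\|s\|_2\le4\delta,\qquad-2\tau\le\ip{a_u}{x}\le y_i+3\tau\quad(i\in u).
\end{equation}
Also, the second largest coordinate of $t$ is at most $16\delta+\tau\le17\delta$ on $X$.

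Write $[\lambda]=\min\{1,\max\{0,\lambda\}\}$, and put
$$
\chi_i(y)=\big[11-y_i/\tau\big],\qquad\theta_u(t)=\Big[\max_{\omega\notin u}t_\omega/\delta-26\Big].
$$
The local norm at $z=(y,x,t,s)$ is
\begin{equation}\label{norm}
\begin{split}
\|h\|_z=\frac13\max\Big\{&2\max_i\chi_i(y)|h^y_i|,\quad\tau\|h\|,\\
&\|h^t\|_\infty+\max_{u\in U}\ \max_{\theta\in\{\theta_u(t),1\}}|\ip{a_u}{h^x+\theta h^s}|\Big\}.
\end{split}
\end{equation}
It is continuous, and $\|h\|_z\le\|h\|\le\|h\|_2$. From now on, $d$ is the prox-function given by Theorem~\ref{real} for this local norm and $\eta=\tau$. Since $\nabla^2d\preceq5I$,
\begin{equation}\label{radius}
V(w,z)\le40N\qquad\forall z,w\in X .
\end{equation}

The hard instances are built from the affine functions
\begin{gather*}
\varphi_i(z)=7\tau-2y_i,\qquad\psi_u(z)=-\ip{a_u}{x},\\
\psi_{u,\omega}(z)=-\ip{a_u}{x+s}+t_\omega-22\delta .
\end{gather*}
Define
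$$
f_0=\frac13\max_{1\le i\le m}\varphi_i,\qquad
f_u=\frac13\max\Big\{\max_{i\in u}\varphi_i,\ \psi_u,\ \max_{\omega\notin u}\psi_{u,\omega}\Big\}.
$$
Let $g_0(z)$ and $g_u(z)$ be one third of the gradient of the first piece attaining the maximum. Here the pieces are ordered as written, with increasing indices. These operators are subgradient fields, so they are monotone.

\begin{lemma}\label{inclass}
The operators $g_0$ and $g_u$, $u\in U$, are bounded in the local norm \eqref{norm}. Hence they satisfy \eqref{rel} with $M=1$, for both signs.
\end{lemma}

\begin{proof}
We show that every piece attaining the maximum at $z$ has derivative at most $3\|h\|_z$ in absolute value along any $h$.

If $\varphi_i$ attains the maximum in $f_0$, then $y_i\le2\tau$. If it does so in $f_u$, then \eqref{onX} gives $7\tau-2y_i\ge\psi_u(z)\ge-y_i-3\tau$, so $y_i\le10\tau$. In both cases $\chi_i(y)=1$, and the first term of \eqref{norm} gives the bound.

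If $\psi_u$ attains the maximum, then $t_\omega\le22\delta+\ip{a_u}{s}\le26\delta$ for all $\omega\notin u$. Hence $\theta_u(t)=0$, and we use the last term of \eqref{norm} with $\theta=0$. For $\psi_{u,\omega}$ we use the same term with $\theta=1$. The final claim is Theorem~\ref{real}(a). \qed
\end{proof}

\begin{theorem}\label{lower}
For every deterministic method making fewer than $N$ calls there is $u\in U$ such that its output $\hat z\in X$ on the instance $(f_u,g_u)$ satisfies
$$
f_u(\hat z)-\min_Xf_u\ge\frac13,\qquad\Gap(\hat z)\ge\frac1{84}.
$$
\end{theorem}

\begin{proof}
Run the method on $(f_0,g_0)$. Its queries and its output $\hat z$ form a set $Z$ of at most $N$ points. For each point of $Z$, mark the first index of a smallest coordinate of $y$ and one index of a largest coordinate of $t$. Choose $u\in U$ containing all marked indices.

Let $z\in Z$, and let $i$ be its marked $y$-index. By \eqref{onX}, $\varphi_i(z)\ge3\tau$ and $\psi_u(z)\le2\tau$. For $\omega\notin u$ we have $t_\omega\le17\delta$, so
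$$
\psi_{u,\omega}(z)\le\psi_u(z)+4\delta+17\delta-22\delta<\psi_u(z).
$$
Thus $\varphi_i$ is the first maximal piece at $z$ for both $f_0$ and $f_u$. The method receives the same answers on the two instances and returns the same point $\hat z$. In particular, $f_u(\hat z)\ge0$.

For any $i\in u$, the point $z_u=(\mathbf 1_u,a_u,32\delta e_i,0)$ lies in $X$, and $f_u(z_u)=-1/3$. This proves the first inequality.

Now let $w=\hat z+(z_u-\hat z)/15$. The function $f_u$ is $1$-Lipschitz in $\|\cdot\|$ and $\|w-\hat z\|\le1/6$, so $f_u(w)\ge-1/6$. Therefore
$$
\ip{g_u(w)}{\hat z-w}=\frac1{14}\ip{g_u(w)}{w-z_u}\ge\frac{f_u(w)-f_u(z_u)}{14}\ge\frac1{84},
$$
which proves the second inequality. \qed
\end{proof}

\section{A Randomized Method with Complexity Independent of the Dimension}\label{s3}

On the instance $f_u$, a query at a random vertex of $T$ is likely to reveal $a_u$ in the block $g^s$. We now show that for \emph{every} operator of the class, this block gives an approximately valid stochastic search direction for $x$.

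Let $Q=\conv\{a_u:u\in U\}$, and let $\Pi_Q$ be the Euclidean projection onto $Q$. Fix any $t^0\in T$. For $p\in P$ put
$$
z(p)=(p,t^0,0),\qquad A_\omega(p)=(p,32\delta e_\omega,0).
$$

\begin{algorithm}[h]
\caption{Randomized method for relatively bounded operators.}
\label{alg}
\begin{algorithmic}[1]
\REQUIRE number of calls $K$, a point $x_1\in Q$.
\FOR{$k=1,\dots,K$}
\STATE Let $p_k$ be the point of $P$ of least Euclidean norm whose $x$-block is $x_k$.
\STATE Draw $\omega_k$ uniformly from $\{1,\dots,m\}$, independently of the past.
\STATE Call the oracle at $A_{\omega_k}(p_k)$ and set $\xi_k=g^s(A_{\omega_k}(p_k))$.
\STATE Set $x_{k+1}=\Pi_Q\big(x_k-\frac{2}{3\sqrt K}\,\xi_k\big)$.
\ENDFOR
\ENSURE $\hat z=\frac1K\sum_{k=1}^Kz(p_k)$.
\end{algorithmic}
\end{algorithm}

Assume that $g$ is $\sigma$-monotone with $\sigma\le\tau$ and satisfies \eqref{loc}. Then $\|\xi_k\|_2\le3$, and Theorem~\ref{real}(b) gives
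\begin{equation}\label{use}
\ip{g(z)}{w-z}\le2\|w-z\|_w+2\tau\qquad\forall z\in\intr X,\ w\in X .
\end{equation}
Let $X'=X_0+\frac\tau2\mathcal B$. Applying \eqref{use} to all $w$ with $\|w-z\|=\tau/2$, we obtain
\begin{equation}\label{six}
|\ip{g(z)}{h}|\le6\|h\|\qquad\forall z\in X',\ h\in\R^n .
\end{equation}

We treat two error criteria at once. Put $\mathcal E(z,w)=\ip{g(w)}{z-w}$. If $g$ is a subgradient field of a convex $f$, we may instead put $\mathcal E(z,w)=f(z)-f(w)$. In both cases $\mathcal E$ is convex in $z$, and
\begin{equation}\label{err}
\mathcal E(z,w)\le\ip{g(z)}{z-w}+\sigma .
\end{equation}
By \eqref{six}, for $w\in X'$ the function $\mathcal E(\cdot,w)$ is $6$-Lipschitz on $X'$ in $\|\cdot\|$.

\begin{lemma}\label{key}
Let $\bar g(p)=\frac1m\sum_{\omega=1}^mg^s(A_\omega(p))$. For every $w\in X'$ there is $x'\in Q$ such that
$$
\mathcal E(z(p),w)\le\ip{\bar g(p)}{x-x'}+458\delta\qquad\forall p=(y,x)\in P .
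$$
\end{lemma}

\begin{proof}
Choose $(y',x',t',s')\in X_0$ within $\|\cdot\|$-distance $\tau/2$ of $w$. Fix $p$ and $\omega$, and put
$$
v=(y'-y,\,x'-x,\,0,\,0),\qquad h=(0,\,0,\,0,\,x'-x).
$$
Both vectors have norm at most $2$. Consider the three points
$$
A=A_\omega(p),\qquad B=A+2\delta^2v+\delta h,\qquad B'=B+\delta^2(h-v).
$$
Their $(y,x)$-blocks lie on the segment from $p$ to $(y',x')$. Their $s$-blocks have norm at most $2(\delta+\delta^2)\le3\delta$. So all three belong to $X_0$.

\emph{Step 1: from $A$ to $B$.} By $\sigma$-monotonicity, $\ip{g(B)-g(A)}{2\delta^2v+\delta h}\ge-\sigma$. By \eqref{six}, $|\ip{g(B)-g(A)}{v}|\le24$. Since $\sigma\le\delta^3$,
\begin{equation}\label{st1}
\ip{g(A)}{h}\le\ip{g(B)}{h}+49\delta .
\end{equation}

\emph{Step 2: the direction $h-v$ is short at $B'$.} We bound the three terms of \eqref{norm} for
$$
h-v=(y-y',\,x-x',\,0,\,x'-x).
$$
The $i$-th coordinate of the $y$-block of $B'$ is
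$$
(1-\delta^2)y_i+\delta^2y_i'\ge\delta^2|y_i-y_i'| .
$$
If $\chi_i\ne0$ at $B'$, this coordinate is below $11\tau$, and hence $|y_i-y_i'|\le11\delta$. So the first term is at most $22\delta$. The second term is at most $2\tau$.

In the third term, the contribution of $u$ is $(1-\theta_u)|\ip{a_u}{x-x'}|$, where $\theta_u$ is evaluated at $t=32\delta e_\omega$. If $\omega\notin u$, then $\theta_u=1$ and the contribution vanishes. If $\omega\in u$, it is at most $y_\omega+y_\omega'+2\tau$ by \eqref{onP}. Hence
$$
\|h-v\|_{B'}\le\tfrac13(22\delta+y_\omega+y_\omega').
$$
Apply \eqref{use} to the pair $B,B'$ and divide by $\delta^2$. This gives
\begin{equation}\label{st2}
\ip{g(B)}{h}\le\ip{g(B)}{v}+17\delta+y_\omega+y_\omega' .
\end{equation}

\emph{Step 3: from $B$ to $w$.} Comparing the blocks, we find $\|z(p)-B\|\le32\delta$ and $\|w-B-v\|\le33\delta$. By the Lipschitz property of $\mathcal E$, then \eqref{err} and \eqref{six},
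\begin{equation}\label{st3}
\mathcal E(z(p),w)\le\ip{g(B)}{B-w}+\sigma+192\delta\le-\ip{g(B)}{v}+391\delta .
\end{equation}

Combining \eqref{st1}--\eqref{st3}, we get
$$
\mathcal E(z(p),w)\le\ip{g^s(A_\omega(p))}{x-x'}+457\delta+y_\omega+y_\omega' .
$$
Now average over $\omega$. By \eqref{onP}, the mean of $y_\omega+y_\omega'$ is $2\tau\le\delta$. \qed
\end{proof}

What remains is the usual analysis of stochastic approximation \cite{NJLS}.

\begin{theorem}\label{upper}
Let $g$ be $\sigma$-monotone with $\sigma\le\delta^3$ and satisfy \eqref{loc}. After $K$ oracle calls, Algorithm~\ref{alg} returns a point with
$$
\E\,\Gap(\hat z)\le\frac{18}{\sqrt K}+1000\,\delta .
$$
If $g$ is a subgradient field of a convex function $f$, the same bound holds for $\E f(\hat z)-\inf_Xf$.
\end{theorem}

\begin{proof}
Let $\lambda=2/(3\sqrt K)$. For $x'\in Q$, nonexpansiveness of the projection gives
$$
\|x_{k+1}-x'\|_2^2\le\|x_k-x'\|_2^2-2\lambda\ip{\xi_k}{x_k-x'}+9\lambda^2 .
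$$
Since $Q$ lies in the unit ball, summation yields
$$
\sum_{k=1}^K\ip{\xi_k}{x_k-x'}\le\frac2\lambda+\frac{9\lambda K}2=6\sqrt K .
$$
Put $\Delta_k=\bar g(p_k)-\xi_k$. By convexity of $\mathcal E(\cdot,w)$ and Lemma~\ref{key},
$$
\sup_{w\in X'}\mathcal E(\hat z,w)\le\frac6{\sqrt K}+\frac1K\sum_{k=1}^K\ip{\Delta_k}{x_k}+\frac1K\Big\|\sum_{k=1}^K\Delta_k\Big\|_2+458\delta .
$$
The $\Delta_k$ are martingale differences with $\E\|\Delta_k\|_2^2\le9$, and $x_k$ is determined before $\omega_k$ is drawn. So the second term has mean zero, and the third has mean at most $3/\sqrt K$.

It remains to pass from $X'$ to $X$. Since $\hat z\in X_0$, for any $w\in X$ the midpoint $w'=(w+\hat z)/2$ lies in $X'$. Moreover,
$$
\mathcal E(\hat z,w)\le2\,\mathcal E(\hat z,w')+2\sigma .
$$
For the first criterion this is $\sigma$-monotonicity for the pair $w,w'$, and for the second it is convexity of $f$. Hence $\E\sup_{w\in X}\mathcal E(\hat z,w)\le18/\sqrt K+918\delta$. \qed
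\end{proof}

Neither the bound nor the admissible $\sigma$ depends on $N$. Rescaling gives the main result.

\begin{theorem}\label{main}
There are absolute constants $c,C>0$ with the following property. Let $M,R,\varepsilon>0$ and $MR/\varepsilon\ge10^3$. Then there exist a convex body $X\subset\R^n$ with
$$
c\,M^2R^2/\varepsilon^2\le n\le C\,M^2R^2/\varepsilon^2
$$
and a strongly convex $C^\infty$ prox-function with $V\le R^2$ on $X\times X$ such that the following holds for all $\sigma\in[0,c\varepsilon]$. In the class of $\sigma$-monotone operators that are relatively bounded with constant $M$,
\begin{itemize}
\item[(i)] every deterministic method that finds an $(\varepsilon+\sigma)$-solution makes at least $c\,M^2R^2/\varepsilon^2$ calls on some operator;
\item[(ii)] a randomized method finds, for every operator, an $\varepsilon$-solution with probability at least $4/5$ in at most $C$ calls.
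\end{itemize}
The same two bounds hold for minimizing, to accuracy $\varepsilon$, convex functions whose subgradient fields are relatively bounded with constant $M$.
\end{theorem}

\begin{proof}
Use the construction of Section~\ref{s2} with
$$
\delta=10^{-6},\qquad N=\big\lfloor M^2R^2/(4\cdot10^5\varepsilon^2)\big\rfloor ,
$$
and replace $d$ by $(100\varepsilon/M)^2d$. The bounds on $n$ and $V$ follow from \eqref{dim} and \eqref{radius}. An operator $g$ is relatively bounded with constant $M$ for the new prox-function exactly when $g/(100\varepsilon)$ is relatively bounded with constant $1$ for $d$. If $c\le10^{-16}$, the rescaled operator is $\delta^3$-monotone.

By Lemma~\ref{inclass} and Theorem~\ref{lower}, fewer than $N$ deterministic calls leave, on some instance $100\varepsilon f_u$, a gap of at least $100\varepsilon/84>\varepsilon+\sigma$. They also leave a function error of at least $100\varepsilon/3$. This proves (i).

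Apply Algorithm~\ref{alg} to $g/(100\varepsilon)$ with $K=18000^2$. By Theorem~\ref{upper}, the expected error for $g$ is at most $100\varepsilon\cdot2\cdot10^{-3}=\varepsilon/5$. Both error criteria are nonnegative, so Markov's inequality proves (ii). \qed
\end{proof}

\begin{remark}[The gap is nearly the largest possible]
By \eqref{md}, the order in (i) is exact. Also, in any prox structure and for $\sigma\le\varepsilon\le MR/2$, the center of gravity method needs only $\mathcal{O}(n\log(MR/\varepsilon))$ calls. We recall the standard argument; cf.~\cite{NY,NOR}.

By $\sigma$-monotonicity and \eqref{rel}, $\ip{g(z)}{v-z}\le W:=\sqrt2MR+\sigma$ for all $z,v\in X$. Let $\lambda=\varepsilon/(\varepsilon+W)$. A query $z_i$ with $g(z_i)=0$ is a $\sigma$-solution. Otherwise, after $\mathcal{O}(n\log(1/\lambda))$ cuts the remaining volume is below $\lambda^n\mathrm{vol}(X)$. So for each $w\in X$, some point of $(1-\lambda)w+\lambda X$ has been cut off. This gives $\min_i\ip{g(z_i)}{z_i-w}\le\lambda W/(1-\lambda)=\varepsilon$. By the minimax theorem, some convex combination of the $z_i$ is an $(\varepsilon+\sigma)$-solution.
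\end{remark}

\begin{remark}[Other generalizations of the Lipschitz property]
The hard operators satisfy \eqref{loc}, and Theorem~\ref{upper} assumes no other bound. So the separation also holds for convex functions that are Lipschitz in the Riemannian metric $\nabla^2d$; cf.~\cite{ABM20}. It holds as well for $\sigma$-monotone operators, $\sigma\le\tau$, that are bounded in the Finsler norm \eqref{norm}; cf.~\cite{ABM21}. For these, $\|\xi_k\|_2\le1$, and \eqref{use} follows directly from $\sigma$-monotonicity. Thus the effect does not depend on the fine structure of $d$ in Theorem~\ref{real}.
\end{remark}

\begin{remark}[All accuracies in one prox structure]
Fix $\gamma>0$, take $1/\delta=\lceil1000N^\gamma\rceil$, and consider monotone operators satisfying \eqref{rel} with $M=1$. By \eqref{dim} and Theorem~\ref{lower}, deterministic methods need $\Omega(n^{1/(1+7\gamma)})$ calls for accuracy $1/100$. On the other hand, for every $\varepsilon\in(0,1)$ an expected gap $\varepsilon$ is reached in $\mathcal{O}_\gamma(\varepsilon^{-2-1/\gamma})$ calls, independently of $n$. For $\varepsilon\ge2000\delta$ this follows from Theorem~\ref{upper}. For smaller $\varepsilon$ we have $N\le(2000/\varepsilon)^{1/\gamma}$, and it follows from \eqref{md} and \eqref{radius}.
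\end{remark}

\section{Conclusions}

Whether Mirror Descent is optimal for relatively bounded operators can depend entirely on whether randomization is allowed. In the prox structure constructed here, the deterministic complexity is $\Theta(M^2R^2/\varepsilon^2)=\Theta(n)$ and the randomized complexity is $\mathcal{O}(1)$. This holds both for $\sigma$-monotone variational inequalities and for convex minimization. We also showed that, for monotone operators, relative boundedness is essentially as general as boundedness in an arbitrary local norm.

These results concern oracle complexity only. The absolute constants are large, the polytope $P$ has exponentially many vertices, and the Hessian of $d$ varies quickly. We have not determined whether such a gap occurs for a self-concordant prox-function, or for one whose Bregman divergence is jointly convex.

\end{document}
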